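# OPTIMAL ESTIMATION OF THE RELATIVE DENSITY IN THE PRESENCE OF COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations are to be compared at equal values of a $d$-dimensional covariate. The target is the conditional relative density, that is, the density of $F_0(X|Z)$ given $Z$, where the conditional distribution function $F_0$ of the reference population is unknown. We determine the minimax rate for the integrated squared error, logarithmic factors included. The target has smoothness $\alpha>1$ in the rank variable. The reference law has smoothness $\beta>0$ in the covariate and needs none in the response. The rate is the sum of three terms: the rate for known $F_0$, a second-order term of a kind known for treatment effects, and a new term which expresses a limit of resolution on the rank scale. This last term is present even if the reference population follows a regression model with known error law. For comparable sample sizes and a relative density that does not depend on the covariate, adjustment has no cost if and only if $d/\beta\le\min(2\alpha-1,\,4+2/\alpha)$.

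**Keywords:** Relative density, covariate adjustment, ROC curve, minimax rate, nuisance parameter, two-sample problem.

**AMS Subject Classification 2020:** 62G05; 62G07; 62C20.

## 1. Introduction

### 1.1. Statistical model

We observe two independent i.i.d. samples in $\mathbb R\times[0,1]^d$: a comparison sample $(X_i,Z_i)_{i\le n}$ and a reference sample $(X_{0,i},Z_{0,i})_{i\le n_0}$. Let $F(\cdot|z)$ and $F_0(\cdot|z)$ be the conditional cumulative distribution functions (c.d.f.) of the two responses. The variable $F_0(X|Z)$ locates a comparison individual among the reference individuals who have the same covariate. Its density $r(\cdot|z)$ given $Z=z$ is the *conditional relative density*, and the model reads

$$F(dx|z)=r\big(F_0(x|z)\,\big|\,z\big)\,F_0(dx|z).\tag{1}$$

Our aim is to estimate $r$ in $L^2([0,1]^{1+d})$ when $F_0$ is unknown. An important special case is that of a function $r$ which does not depend on $z$. The covariate then acts on the responses, but all covariate-specific ROC curves coincide.

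### 1.2. Motivation

Without covariates, the relative density is a standard tool of distributional comparison (Handcock and Morris, 1999). Kernel estimators were studied by Ćwik and Mielniczuk (1993) and Molanes-López and Cao (2008). Chagny and Lacour (2015) obtained the minimax rate $(n^{-1}+n_0^{-1})^{2\alpha/(2\alpha+1)}$ for Besov smoothness $\alpha\geq1$. Thus, when $n_0\ge n$, not knowing $F_0$ costs nothing in the rate.

In applications, wages or biomarkers are usually compared at equal age, education or exposure. The variables $F_0(X|Z)$ are the placement values of Pepe and Cai (2004), and their law defines the covariate-adjusted ROC curve of Janes and Pepe (2009). Pardo-Fernández et al. (2014) review the available methods. In this setting $F_0$ can only be estimated at a nonparametric rate. One would like to know when the conclusion of Chagny and Lacour survives, and what replaces it otherwise. To our knowledge, no minimax answer has been given.

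Results on neighbouring problems suggest an answer. Efromovich (2005) gave sufficient conditions under which the density of regression errors can be estimated as well as if the errors were observed. Givens et al. (2024) obtained doubly robust upper bounds for the conditional quantile-quantile map. For conditional average treatment effects, Kennedy et al. (2024), building on Robins et al. (2008), showed that the minimax rate is the larger of an oracle rate and a second-order rate. The density ratio itself can be estimated at the usual rate in the smaller sample size (Holzmann and Meister, 2026).

One might therefore expect two regimes. There are in fact three, because in (1) the nuisance parameter determines the *argument* at which the target is evaluated.

### 1.3. Contribution and overview

Let $r$ have Hölder smoothness $\alpha>1$ in the rank variable and $\gamma\in(0,\infty]$ in the covariate. Let the reference law have smoothness $\beta>0$ in the covariate. Set $\kappa=1/\alpha+d/\gamma$ and

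$$\varepsilon_1=n^{-\frac1{2+\kappa}},\qquad \varepsilon_2=n_0^{-\frac{2}{2+\kappa+d/(2\beta)}},\qquad \varepsilon_3=\left\{\frac1{\ln n_0}\Big(\frac{\ln n_0}{n_0}\Big)^{\frac{\beta}{2\beta+d}}\right\}^{\alpha}.\tag{2}$$

Under the assumptions of Section 2.1, we prove that

$$\inf_{\hat r}\ \sup\ \mathbb E\|\hat r-r\|^2\ \asymp\ \varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2 .$$

The first term is the rate for known $F_0$, and the second has the form found by Kennedy et al. (2024). The third says that an oscillation of $r$ can be invisible once its wavelength is below the uniform estimation error of $F_0$ divided by $\ln n_0$. No bias correction, of any order, removes this term.

Section 2 constructs a correction step, which reweights the reference sample so that it imitates the comparison sample. Section 3 states the upper and lower bounds and their consequences. The proofs are in Section 4.

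Several tools are adapted from earlier work. Multiresolution truncation of polynomial functionals goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Polynomials of logarithmic degree were used for nonsmooth functionals by Lepski et al. (1999). The lower bound $\varepsilon_2$ uses small clusters of design points, as in Shen et al. (2020). The lower bound $\varepsilon_3$ needs a different argument, since many observations share each local perturbation of $F_0$. It combines oscillatory integrals with a percolation expansion in the spirit of Edwards and Sokal (1988).

## 2. The corrected projection estimators

### 2.1. Assumptions

For $t>0$, the Hölder norm $\|\cdot\|_{C^t}$ is the maximum of the sup-norms of the derivatives of order at most $\lceil t\rceil-1$ and of the $(t-\lceil t\rceil+1)$-Hölder constants of the highest ones. Fix $L>1$, $\alpha>1$, $\beta>0$ and $\gamma\in(0,\infty]$, and put $q=\lceil\alpha\rceil-1$.

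**(H1)** The function $r$ belongs to the set $\mathcal R$ of conditional densities on $[0,1]$ such that $\|r(\cdot|z)\|_{C^\alpha}\le L$ and $\|r(u|\cdot)\|_{C^\gamma}\le L$ for all $u,z$. For $\gamma=\infty$, the second condition means that $r$ does not depend on $z$.

**(H2)** There is an unknown atomless probability $\nu$ on $\mathbb R$ such that $F_0(dx|z)=f_0(x|z)\nu(dx)$, with $f_0\ge1/L$ and $\|f_0(x|\cdot)\|_{C^\beta}\le L$ for all $x$.

**(H3)** The densities $p$ and $p_0$ of $Z$ and $Z_0$ take values in $[1/L,L]$. Either they are known, or they are unknown with $C^\sigma$ norm at most $L$, for a given $\sigma>d/\kappa$.

The sample sizes satisfy $n_0^a/L\le n\le Ln_0^a$ for a fixed $a\in(0,1]$. Constants $c,C$ depend only on these fixed parameters. Assumption (H2) requires no smoothness in $x$, and is invariant under increasing changes of the response scale.

Put
$$U(x,z)=F_0(x|z),\qquad \mu(dx,dz)=F_0(dx|z)\,dz,\qquad J\varphi(x,z)=\varphi(U(x,z),z).$$
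Under $F_0(\cdot|z)$ the variable $U(\cdot,z)$ is uniform. Hence $J$ is an isometry from $L^2([0,1]^{1+d})$ into $L^2(\mu)$.

We build the estimator in a Poisson model $\mathcal P_N$, to which the problem is reduced in Section 4.4. One observes two independent Poisson processes with intensities $N^a\,p\,(Jr)\,\mu$ and $Np_0\,\mu$, where now

$$\|p-1\|_\infty+\|p_0-1\|_\infty\le\varepsilon_1.\tag{3}$$

In this model, the rates (2) are taken at $(n,n_0)=(N^a,N)$. Random splitting produces independent subsamples. A reference subsample *of size $M$* has intensity $Mp_0\mu$, and $\hat\mu$ denotes its counting measure divided by $M$. The same convention applies to the comparison process.

### 2.2. Approximation spaces

For dyadic $h$, let $\Pi_h$ be the orthogonal projection of $L^2([0,1]^d)$ onto the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the dyadic cubes of side $h$. Its kernel is bounded by $Ch^{-d}$ and vanishes unless both arguments lie in the same cube. Moreover $\|\Pi_hf-f\|_\infty\le Ch^\beta\|f\|_{C^\beta}$. From a reference subsample, define

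$$\hat U_h(x,z)=\int\Pi_h(z,z')\mathbf 1_{x'\le x}\,\hat\mu(dx',dz'),\qquad U_h=\mathbb E\hat U_h .$$

Given a large frequency $\omega$, let $S_1$ be the space of piecewise polynomials of degree at most $q$ on $\lfloor\omega/C_0\rfloor$ equal subintervals of $[0,1]$, extended by zero. For $\varphi\in S_1$, let $\varphi^\flat$ be obtained by restricting the Fourier transform of $\varphi$ to $[-\omega,\omega]$. We fix $C_0$ so that (see Lemma 6)

$$\|\varphi^\flat-\varphi\|_{L^2(\mathbb R)}\le\|\varphi\|/10,\qquad\varphi\in S_1.\tag{4}$$

Let $S_2$ be the space of piecewise polynomials of degree at most $\lfloor\gamma\rfloor$ on the dyadic cubes of side $H\asymp\omega^{-\alpha/\gamma}$. For $\gamma=\infty$, take the constants and $H=1$. The space $S=S_1\otimes S_2$ has dimension $D\asymp\omega^{\alpha\kappa}$, and every element of $\mathcal R$ is within $C\omega^{-\alpha}$ of $S$. Let $(\varphi_k)_{k\le D}$ be an orthonormal basis of $S$.

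### 2.3. Estimation of polynomial functionals

We shall need estimates of $\int\psi\,U^i\,d\mu$ for rapidly oscillating weights $\psi$. Round down to powers of two the numbers

$$t_0=N^{-1/d},\qquad t_2=\min\big(t_0,\varepsilon_2^{1/(2\beta)}\big),\qquad t_1=\min\big(t_0,\,t_2/\sqrt{t_0}\big),$$

so that $t_0\ge t_1\ge t_2$. Set
$$K_0=\Pi_{t_0},\quad K_1=\Pi_{t_1}-\Pi_{t_0},\quad K_2=\Pi_{t_2}-\Pi_{t_1},\quad K_3=\mathrm{Id}-\Pi_{t_2}.$$

For $l=(l_0,\dots,l_i)\in\{0,1,2,3\}^{i+1}$, let $l_{(1)}\ge l_{(2)}\ge\cdots$ be its ordered entries, completed by zeros. Call $l$ *admissible* if $l_{(2)}\le2$ and $l_{(3)}=0$, or if $l_{(2)}\le1$ and $l_{(4)}=0$. With independent subsamples $\hat\mu_0,\dots,\hat\mu_i$ of size $cN$, put

$$\hat I_i(\psi)=\sum_{l\text{ admissible}}\int\left[\int\psi(x_0,z)\prod_{k=0}^iK_{l_k}(z,z_k)\,dz\right]\prod_{k=1}^i\mathbf 1_{x_k\le x_0}\ \prod_{k=0}^i\hat\mu_k(dx_k,dz_k).$$

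The kernel of $\mathrm{Id}$ is a Dirac mass. It occurs at most once in each product, so the formula is well defined.

**Proposition 1.** *For $0\le i\le q$ there is a function $b_i$, with $\|b_i\|_\infty\le C(\varepsilon_1+\varepsilon_2)$, such that for all $\psi\in L^2(\mu)$*

$$\mathbb E\hat I_i(\psi)=\int\psi\,(U^i+b_i)\,d\mu,\qquad \operatorname{Var}\hat I_i(\psi)\le C\big(\varepsilon_1^{2+\kappa}+\varepsilon_2^{2+\kappa}\big)\int\psi^2d\mu .$$

### 2.4. Correction of a given estimate

Let $g\in\mathcal R$ be a current estimate. By (1), for every test function $\psi$,
$$\int\psi\,F(dx|z)\,dz-\int\psi\,(Jg)\,d\mu=\int\psi\,J(r-g)\,d\mu.$$
An error in the test function is therefore multiplied by $r-g$. We exploit this with two random objects:

- linear maps $\Psi_z$ on $S_1$, such that $\Psi\varphi(x,z):=\Psi_z[\varphi(\cdot,z)](x)$ imitates $J\varphi$;
- a polynomial $P(t)=\sum_{i=0}^qW_i(x,z)t^i$, such that $P(U)$ imitates $Jg$.

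Let $\hat\mu^X$ come from a comparison subsample of size $cN^a$. Build the $\hat I_i$ from reference subsamples not used for $(\Psi,P)$, and set

$$\hat a_k=\int\Psi\varphi_k\,d\hat\mu^X-\sum_{i=0}^q\hat I_i(W_i\,\Psi\varphi_k),\qquad g^+=\operatorname{Proj}_{\mathcal R}\Big(g+\sum_{k=1}^D\hat a_k\varphi_k\Big).\tag{5}$$

Here $\operatorname{Proj}_{\mathcal R}$ is the $L^2$ projection onto the closed convex set $\mathcal R$. The choice of $(\omega,\Psi,P)$ depends on the regime. The constants $c_1,c_2\in(0,1)$ below are fixed in the proof.

**Case 1:** $N^{-\alpha\beta/(2\beta+d)}\le\max(\varepsilon_1,\varepsilon_2)$. Put $\delta=(\varepsilon_1+\varepsilon_2)^{1/\alpha}$ and $\omega=c_1/\delta$, and take $h$ dyadic with $h^\beta\asymp\delta$. Let $V$ be $\hat U_h$, computed from a subsample of size $cN$ and truncated to $[0,1]$. Set $\Psi_z\varphi=\varphi^\flat(V)$, and let $P$ be the Taylor polynomial of degree $q$ of $g(\cdot|z)$ at $V$.

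**Case 2:** otherwise. The quantities compared above are powers of $N$, so in this case $\varepsilon_1+\varepsilon_2\le N^{-c}\varepsilon_3$ for large $N$. Put

$$m=\lfloor c_2\ln N\rfloor,\qquad h\asymp(m/N)^{1/(2\beta+d)}\ \text{dyadic},\qquad\delta=h^\beta,\qquad\omega=c_1m/\delta .$$

Let $j_*$ be the least integer with $2^{j_*\beta}\ge m^{3/2}$. For $0\le j\le j_*$, set $h_j=2^{-j}h$ and $m_j=\lceil m2^{-j\beta/2}\rceil$.

Compute $V=\hat U_h$ from a subsample of size $cN$. For $1\le l<m_j$, let
$$Y_{0,l}=\hat U_{h_0}-V,\qquad Y_{j,l}=\hat U_{h_j}-\hat U_{h_{j-1}}\quad(j\ge1),$$
where each pair $(j,l)$ uses a new subsample of size $cN/m$. This is possible because $\sum_jm_j\le Cm$. For a smooth function $\varphi$ on $\mathbb R$, define

$$\mathcal E\varphi=\Bigg[\prod_{j=0}^{j_*}\ \sum_{l=0}^{m_j-1}\frac{Y_{j,1}\cdots Y_{j,l}}{l!}\,\partial^{\,l}\Bigg]\varphi\,(V).\tag{6}$$

The derivative $\partial$ acts on $\varphi$ only, and all random functions are evaluated at $(x,z)$. On average, the $j$-th factor moves the argument of $\varphi$ to the finer approximation $U_{h_j}$. Set $\Psi_z\varphi=\mathcal E\varphi^\flat$.

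To define $P$, extend $g(\cdot|z)$ to $\mathbb R$ by a bounded linear extension operator for $C^\alpha$. Convolve it at scale $1/\omega$ with a kernel whose Fourier transform is smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. By the usual kernel bounds and Bernstein's inequality for band-limited functions, the result $\tilde g$ satisfies

$$\sup_{[0,1]}|\tilde g-g|\le C\omega^{-\alpha},\qquad\|\tilde g^{(l)}\|_\infty\le C\omega^{(l-\alpha)_+}\quad(l\ge0),\tag{7}$$

with $C$ independent of $l$. Take an independent copy $\mathcal E'$ of $\mathcal E$, and independent copies $V_1,\dots,V_q$ of $\hat U_{h_{j_*}}$ from new subsamples of size $cN/m$. Set

$$P(t)=\sum_{i=0}^q\frac{\mathcal E'\tilde g^{(i)}}{i!}\prod_{l=1}^i(t-V_l).$$

### 2.5. Risk of a corrected estimator

**Proposition 2.** *In the model $\mathcal P_N$, for $N$ large enough and every $g\in\mathcal R$,*

$$\mathbb E\|g^+-r\|^2\le\tfrac14\|g-r\|^2+C(\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2).$$

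## 3. Optimal estimation

### 3.1. Rate of convergence

Define $\hat r_N$ recursively. For $N$ below a fixed constant, $\hat r_N=1$. Otherwise, extract from the data a copy of $\mathcal P_{N/2}$, compute $g=\hat r_{N/2}$, and apply (5) with the remaining data. The reduction of Section 4.4 turns $\hat r_N$ into an estimator $\hat r$ for the original samples. It uses the responses only through their ranks.

**Theorem 3.** *Uniformly under (H1)–(H3), for $n_0$ large enough,*

$$\mathbb E\|\hat r-r\|^2\le C(\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2).$$

### 3.2. Optimality in the minimax sense

**Theorem 4.** *For $n_0$ large enough,*

$$\inf_{\tilde r}\ \sup\ \mathbb E\|\tilde r-r\|^2\ge c(\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2),$$

*where the infimum is over all estimators and the supremum is over (H1)–(H3).*

*The bound $c\varepsilon_3^2$ already holds in the submodel where $r$ is one of two given functions of $u$ alone, and $X_0=\theta(Z_0)+e$, with $\|\theta\|_{C^\beta}\le1$ and $e$ an independent standard logistic variable.*

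### 3.3. The cost of adjustment

Comparing the exponents in (2) gives the following criterion.

**Corollary 1.** *The minimax risk has the order $n^{-2/(2+\kappa)}$ of the problem with known $F_0$ if and only if*

$$\frac a{2+\kappa}\le\min\left\{\frac{\alpha\beta}{2\beta+d},\ \frac2{2+\kappa+d/(2\beta)}\right\}.$$

*In particular, if $n\asymp n_0$ and $r$ does not depend on $z$, the rate $n^{-2\alpha/(2\alpha+1)}$ is attainable if and only if*

$$d/\beta\le\min\{2\alpha-1,\ 4+2/\alpha\}.$$

All three regimes occur. For $n\asymp n_0$, $\gamma=\infty$ and $\beta=1$, one finds:

| $(\alpha,d)$ | Dominant term | Minimax risk |
|---|---|---|
| $(2,3)$ | $\varepsilon_1^2$ | $n^{-4/5}$ |
| $(4,6)$ | $\varepsilon_2^2$ | $n^{-16/21}$ |
| $(2,4)$ | $\varepsilon_3^2$ | $n^{-2/3}(\ln n)^{-10/3}$ |

**Remark 1.** The familiar requirement that the nuisance be estimable faster than $n^{-1/4}$ is not sufficient here. Take $n=n_0$, $\gamma=\infty$, $d=1$, $\beta=3/5$ and $\alpha=5/4$. Then $F_0$ is estimable at the rate $n^{-3/11}$, and yet the oracle rate cannot be attained.

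**Remark 2.** The estimator uses the smoothness indices, and adaptation is not addressed. Neither are the cases $\alpha\le1$ and $n\gg n_0$. The lower bound also holds for unknown rough design densities, but it need not be sharp there. See Aronow and Lopatto (2026) for the effect of rough designs on variance estimation.

## 4. Proofs

### 4.1. Preliminary notations and results

Throughout, $N$ is large. We write $|Y|_k=(\mathbb E|Y|^k)^{1/k}$ and $\overline Y(z)=\sup_x|Y(x,z)|$. The norm and scalar product of $L^2(F_0(\cdot|z))$ carry the index $z$, and $J_z\varphi=\varphi(U(\cdot,z))$. Operator norms are taken from $S_1$ to this space.

**Lemma 5.** *We have $\|U_h-U\|_\infty\le C(h^\beta+\varepsilon_1)$. For a subsample of size $M$, every $z$, and $2\le k\le Mh^d$,*
$$\big|\,\overline{\hat U_h-U_h}\,\big|_k\le C\sqrt{k/(Mh^d)}.$$

*Proof.* The first bound follows from $U_h=\Pi_h(p_0U)$, (H2) and (3). The process $x\mapsto(\hat U_h-U_h)(x,z)$ is centred with independent increments. Its jumps and its total variance are at most $C/(Mh^d)$. The maximal form of Bernstein's inequality bounds the probability that its supremum norm exceeds $t$ by $2\exp\{-cMh^d\min(t,t^2)\}$. Integrating gives the moments. □

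**Lemma 6.** *Inequality (4) holds for $C_0$ large enough. Moreover, if $\varphi\in L^2(\mathbb R)$ has spectrum in $[-\omega,\omega]$, then for every $\rho>0$*

$$\Big\|\sup_{|t|\le\rho}|\varphi(\cdot+t)-\varphi|\Big\|\le2\rho\omega\|\varphi\|.\tag{8}$$

*Proof.* Consider a polynomial piece on an interval of length $\ell$. Its sup-norm and total variation are at most $C\ell^{-1/2}$ times its $L^2$ norm. Hence, for $\varphi\in S_1$ with mesh $\ell\ge C_0/\omega$,
$$\|\varphi(\cdot+t)-\varphi\|^2\le C(t/\ell)\|\varphi\|^2,\qquad 0\le t\le\ell.$$
The average of $|e^{i\xi t}-1|^2$ over $t\in[0,2/\omega]$ is at least $1$ when $|\xi|\ge\omega$. Plancherel's formula gives $\|\varphi-\varphi^\flat\|^2\le(C/C_0)\|\varphi\|^2$, which proves (4).

For (8), integrate in $u$ the bound $|\varphi(u+t)-\varphi(u)|^2\le\rho\int_{u-\rho}^{u+\rho}|\varphi'|^2$, and use $\|\varphi'\|\le\omega\|\varphi\|$. □

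**Lemma 7.** *Let $G$ be a random function from $[0,1]^d$ to $S_1$ whose restrictions to the dyadic cubes of side $h\le H$ are independent. Its projection $G_S$ onto $S$ satisfies*
$$\mathbb E\|G_S\|^2\le\|\mathbb EG\|^2+C(h/H)^d\,\mathbb E\|G\|^2.$$

*Proof.* Each cube $Q$ of side $H$ carries a bounded number of orthonormal polynomials $\chi$, with $|\chi|\le CH^{-d/2}$. Independence and the Cauchy–Schwarz inequality on each small cube give
$$\mathbb E\Big\|\int_Q\chi\,(G-\mathbb EG)\Big\|^2\le CH^{-d}h^d\int_Q\mathbb E\|G(z)\|^2dz.$$
Sum over $\chi$ and $Q$. □

### 4.2. Proof of Proposition 1

Since $\varepsilon_2^{d/(2\beta)}\ge N^{-2}$, we have $t_0^2\le Ct_2$. Also $t_0t_1^2\le Ct_2^2$ and $t_2^{2\beta}\le\varepsilon_2$.

*Expectation.* With all operators acting on $z$,

$$\mathbb E\hat I_i(\psi)=\int\psi\sum_{l\text{ admissible}}K_{l_0}(p_0f_0)\prod_{k=1}^iK_{l_k}(p_0U)\ d\nu\,dz.$$

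By (3), replacing $p_0$ with $1$ changes the sum by $O(\varepsilon_1)$ uniformly. After this replacement, the sum over *all* $l$ equals $f_0U^i$.

Applied to $f_0$ or $U$, the operators $K_0,\dots,K_3$ give functions bounded by $C$, $Ct_0^\beta$, $Ct_1^\beta$ and $Ct_2^\beta$ respectively. A non-admissible $l$ is of one of three kinds:

- $l_{(2)}=3$, and its term is $O(t_2^{2\beta})$;
- $l_{(2)}=2$ and $l_{(3)}\ge1$, and its term is $O(t_1^{2\beta}t_0^\beta)$;
- $l_{(4)}\ge1$, and its term is $O(t_0^{4\beta})$.

All three bounds are $O(\varepsilon_2)$. Division by $f_0\ge1/L$ gives $b_i$.

*Variance.* Expand each admissible term into products of kernels $\Pi_{s_k}$, with $s_k\in\{t_0,t_1,t_2,0\}$ and $\Pi_0=\mathrm{Id}$. The corresponding statistic is multilinear in independent Poisson measures of size $M=cN$. Its variance is therefore
$$\sum_{\emptyset\ne B\subset\{0,\dots,i\}}M^{-|B|}\,\|\Phi_B\|^2_{L^2((p_0\mu)^{\otimes B})},$$
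where $\Phi_B$ is its kernel integrated over the variables outside $B$.

Let $A_s(z,z')$ equal $s^{-d}$ if $z,z'$ lie in the same cube of side $s$, and $0$ otherwise. Let $A_0$ be the Dirac kernel. Then
$$|\Phi_B|\le C\int\psi_B\prod_{k\in B}A_{s_k}(z,z_k)\,dz,$$
where $\psi_B=|\psi(x_0,z)|$ if $0\in B$, and $\psi_B=\int|\psi(x,z)|\nu(dx)$ otherwise.

Let $k_*$ minimize $s_k$ over $B$. Apply Jensen's inequality to the probability $A_{s_{k_*}}(z,z_{k_*})dz$, then integrate all variables. Since $1/L\le f_0\le L$,
$$M^{-|B|}\|\Phi_B\|^2\le\frac CN\prod_{k\in B\setminus\{k_*\}}\frac1{Ns_k^d}\ \int\psi^2d\mu .$$

By admissibility, the product is at most $C\max\{(Nt_2^d)^{-1},(Nt_1^d)^{-2}\}$. Moreover
$$(Nt_1^d)^{-2}\le C\max\{1,(N^3t_2^{2d})^{-1}\}\le C(Nt_2^d)^{-1},$$
because $Nt_2^d\le1$ and $N^2t_2^d\ge c$. Finally $N^{-2}t_2^{-d}\le C(N^{-1}+\varepsilon_2^{2+\kappa})$ and $N^{-1}\le N^{-a}=\varepsilon_1^{2+\kappa}$. □

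### 4.3. Proof of Proposition 2

Put $v=r-g$. By Proposition 1,

$$\mathbb E[\hat a_k\,|\,\Psi,P]=\int\Psi\varphi_k\,(Jv+\Xi)\,d\mu,\qquad\Xi=Jg-P(U)+(p-1)Jr-\sum_iW_ib_i.$$

Define $G(z)\in S_1$ by

$$\langle G(z),\varphi\rangle=\big\langle(\Psi_z-J_z)\varphi,\,J_zv(\cdot|z)\big\rangle_z+\langle\Psi_z\varphi,\Xi\rangle_z,\qquad\varphi\in S_1.\tag{9}$$

The conditional mean of $\sum_k\hat a_k\varphi_k$ is then $v_S+G_S$. The projection onto $\mathcal R$ does not increase the distance to $r$, and $\|v-v_S\|\le C\omega^{-\alpha}$. Hence

$$\mathbb E\|g^+-r\|^2\le C\omega^{-2\alpha}+\mathbb E\|G_S\|^2+T,\tag{10}$$

where the expected sum $T$ of the conditional variances satisfies

$$T\le C\big(\varepsilon_1^{2+\kappa}+\varepsilon_2^{2+\kappa}\big)\sum_{k=1}^D\mathbb E\int(\Psi\varphi_k)^2\Big(1+\sum_iW_i^2\Big)d\mu.\tag{11}$$

In both cases, $D\le C(\varepsilon_1+\varepsilon_2)^{-\kappa}$.

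#### 4.3.1. Case 1

We have $Nh^d\ge c\delta^{-2}$ and $\varepsilon_1\le\delta$. By Lemma 5, $\rho=\overline{V-U}$ satisfies $|\rho|_k\le C_k\delta$ for each fixed $k$. By (4) and (8),
$$\|\Psi_z-J_z\|\le\tfrac1{10}+2\omega\rho.$$
Choose $c_1$ so that the second moment of the right-hand side is at most $1/16$.

The $W_i$ are bounded, and Taylor's formula gives $|\Xi|\le C(\rho^\alpha+\varepsilon_1+\varepsilon_2)$. Thus (9) yields
$$\mathbb E\|G\|^2\le\tfrac18\|v\|^2+C(\varepsilon_1+\varepsilon_2)^2.$$
By (11), $T\le C(\varepsilon_1+\varepsilon_2)^2$. The same bound holds for $\omega^{-2\alpha}$, and (10) gives the result.

#### 4.3.2. Case 2

Until the final choice of $c_2$, the constants $C$ do not depend on $c_2$. Put
$$U_*=U_{h_{j_*}},\qquad\Delta_0=U_{h_0}-V,\qquad\Delta_j=U_{h_j}-U_{h_{j-1}}\quad(j\ge1).$$
We have $Nh^d\delta^2\asymp m$ and $\varepsilon_1\le h_{j_*}^\beta$. Lemma 5 gives

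$$|\overline{\Delta_0}|_{4m}\le C\delta,\qquad\overline{\Delta_j}\le C\delta2^{-j\beta}\ \ (j\ge1),\qquad\omega\|U_*-U\|_\infty\le Cm^{-1/2}.\tag{12}$$

Set $\rho=\overline{\Delta_0}+C\delta$. Every point $V+\sum_js_j\Delta_j$ with $s_j\in[0,1]$ is within $\rho$ of $U$.

*Step 1: size of $\mathcal E$.* Write (6) as $\mathcal E\varphi=\sum_lM_l\,\varphi^{(l)}(V)$, with $M_0=1$, and let $\Theta=\sum_l\omega^l\overline{M_l}$. For $l<m_j$, independence and Lemma 5 give
$$\big|\overline{Y_{j,1}}\cdots\overline{Y_{j,l}}\big|_4\le(C\delta2^{jd/2})^l.$$
For $j=0$, this follows by conditioning on $V$ and using the first bound in (12).

The factors of (6) are independent, and $\sum_{l\le k}x^l/l!\le(ex/k)^k$ for $x\ge k$. Since $\sum_j(1+j)m_j\le Cm$,

$$|\Theta|_4\le\prod_j\big(C2^{j(d+\beta)/2}\big)^{m_j}\le e^{Cm}.\tag{13}$$

Applying (8) to the derivatives of $\varphi^\flat$ gives $\|\Psi_z\|\le\Theta(1+2\omega\rho)$. Hence

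$$\mathbb E\|\Psi_z\|^2\le e^{Cm}.\tag{14}$$

*Step 2: mean of $\mathcal E$.* Let $\tau_s$ denote translation by $s$. Given $V$, the $j$-th factor of (6) has mean

$$\sum_{l<m_j}\frac{\Delta_j^l\partial^l}{l!}=\tau_{\Delta_j}-\frac{\Delta_j^{m_j}}{m_j!}\int_0^1m_j(1-s)^{m_j-1}\,\tau_{s\Delta_j}\partial^{m_j}\,ds.$$

Multiply these identities. With $m_B=\sum_{j\in B}m_j$, we obtain

$$\big|\mathbb E[\mathcal E\varphi|V]-\varphi(U_*)\big|\le\sum_{\emptyset\ne B\subset\{0,\dots,j_*\}}\ \prod_{j\in B}\frac{\overline{\Delta_j}^{\,m_j}}{m_j!}\ \sup_{|t|\le\rho}\big|\varphi^{(m_B)}(U+t)\big|.\tag{15}$$

Put $\eta_j=(\omega\overline{\Delta_j})^{m_j}/m_j!$ and $\eta=\prod_j(1+\eta_j)-1$. By (12), we can fix $c_1$ so small that $|\eta_0|_2\le2^{-m}$ and $\eta_j\le2^{-m_j}$ for $j\ge1$. As $m_j\ge cm^{1/4}$ and $j_*\le C\ln m$, it follows that $|\eta|_2=o(1/m)$.

For $\varphi\in L^2(\mathbb R)$ with spectrum in $[-\omega,\omega]$, (8) bounds the norm $\|\cdot\|_z$ of the right-hand side of (15) by $\eta(1+2\omega\rho)\|\varphi\|$. This has expectation $o(1)\|\varphi\|$. Together with (4), (8) and the last bound in (12), we get

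$$\|\mathbb E\Psi_z-J_z\|\le\tfrac1{10}+o(1),\tag{16}$$

uniformly in $z$.

*Step 3: the polynomial $P$.* All $m_j$ exceed $\alpha$, so (7) and (15) give
$$|\mathbb E\mathcal E'\tilde g^{(i)}-\tilde g^{(i)}(U_*)|\le C\omega^{i-\alpha}.$$
By independence, (12), Taylor's formula and (7),
$$\mathbb EP(U)=\sum_{i\le q}\frac{\tilde g^{(i)}(U_*)}{i!}(U-U_*)^i+O(\omega^{-\alpha})=Jg+O(\omega^{-\alpha}).$$

Let $\Theta',\rho'$ be the copies of $\Theta,\rho$ attached to $\mathcal E'$. Since $\alpha>1$, (7) implies
$$|\mathcal E'\tilde g-\tilde g(U)|\le C(\Theta'/\omega+\rho'),\qquad|\mathcal E'\tilde g^{(i)}|\le C\Theta'\quad(i\le q).$$
Also $|U-V_l|_2\le m^C\delta$ by Lemma 5. Using (13) and $\varepsilon_1+\varepsilon_2\le\delta$, we conclude that, at every $(x,z)$,

$$\mathbb EW_i^2\le e^{Cm},\qquad\mathbb E\,\Xi^2\le e^{Cm}\delta^2,\qquad|\mathbb E\,\Xi|\le C\omega^{-\alpha}+e^{Cm}(\varepsilon_1+\varepsilon_2).\tag{17}$$

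*Step 4: averaging over the covariate.* The objects $\Psi$ and $P$ are independent. Hence (9), (14), (16) and (17) give

$$\|\mathbb EG\|\le\big(\tfrac1{10}+o(1)\big)\|v\|+C\omega^{-\alpha}+e^{Cm}(\varepsilon_1+\varepsilon_2),\qquad\mathbb E\|G\|^2\le e^{Cm}(\|v\|^2+\delta^2).$$

In the same way, (11) gives $T\le e^{Cm}(\varepsilon_1+\varepsilon_2)^2$.

On a cube of side $h$, the function $G$ depends only on the Poisson points whose covariate lies in that cube. Furthermore
$$(h/H)^d\le \frac{CmD}{N\delta^2}\le \frac{Cm\,\varepsilon_1^2}{\delta^2}\to0.$$
Lemma 7 therefore applies, and (10) becomes

$$\mathbb E\|g^+-r\|^2\le\Big(\tfrac18+e^{Cm}\frac{\varepsilon_1^2}{\delta^2}\Big)\|v\|^2+C\omega^{-2\alpha}+e^{Cm}(\varepsilon_1+\varepsilon_2)^2.$$

Recall that $\varepsilon_1+\varepsilon_2\le N^{-c}\varepsilon_3$, that $\varepsilon_3\le\delta$, and that $e^{Cm}\le N^{Cc_2}$. Choose $c_2$ so that $Cc_2<c$. Since $\omega^{-\alpha}\asymp\varepsilon_3$, the proposition follows. □

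### 4.4. Proof of Theorem 3

Let $R(N)$ be the maximal risk of $\hat r_N$ in $\mathcal P_N$, and let $\phi(N)=\varepsilon_1^2+\varepsilon_2^2+\varepsilon_3^2$. Condition (3) for $N$ implies (3) for $N/2$. Proposition 2, applied conditionally on $\hat r_{N/2}$, gives
$$R(N)\le\tfrac14R(N/2)+C\phi(N).$$
The function $\phi$ is regularly varying with index in $(-1,0)$. Hence $\phi(N/2)\le2\phi(N)$ for large $N$, and by induction $R(N)\le C\phi(N)$.

We now return to the original samples. If the design densities are known, put $\hat p=p$ and $\hat p_0=p_0$. Otherwise, estimate them from half of each sample by piecewise polynomial projection, truncated to $[1/L,L]$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ the uniform errors are at most $C(\ln n/n)^{\sigma/(2\sigma+d)}$. This is $o(\varepsilon_1)$, because $d/\sigma<\kappa$.

Take $N=cn_0$, with $c$ so small that $LN^a\le n/4$ and $LN\le n_0/4$. From the other halves, use Poisson numbers of observations with means $LN^a$ and $LN$. Keep each observation with probability $1/(L\hat p(z))$, respectively $1/(L\hat p_0(z))$. This produces $\mathcal P_N$, with $p/\hat p$ and $p_0/\hat p_0$ in (3).

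If there are too few observations, which has probability at most $Ce^{-cn}$, set $\hat r=1$. Otherwise set $\hat r=\hat r_N$. Since $\mathcal R$ is bounded, the exceptional events contribute $O(1/n)$ to the risk. □

### 4.5. Proof of Theorem 4

#### 4.5.1. Reductions

We may restrict attention to estimators with values in $\mathcal R$. Consider $\mathcal P_N$ with uniform designs and $N=Cn_0$. Keeping points with probabilities $p(z)/L$ and $p_0(z)/L$ produces at least $n$ and $n_0$ observations from the original model, except with probability $Ce^{-cn}$. It is thus enough to prove the three lower bounds in this Poisson model. For $\varepsilon_2$ and $\varepsilon_3$ we may also take $a=1$, which only adds data.

Given a partition of $[0,1]^d$ into cubes of side $h$, call two cubes adjacent if their closures meet. For a set $\mathcal C$ of cubes, let $\chi_{\mathcal C}$ be a smooth function with values in $[0,1]$, equal to $1$ on $\mathcal C$ and to $0$ at sup-distance at least $h/2$ from $\mathcal C$. We choose it with derivatives of order $j$ bounded by $C_jh^{-j}$. The total variation norm of a signed measure is denoted by $\|\cdot\|_1$.

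#### 4.5.2. The term $\varepsilon_3$

Put
$$h^{-1}=\big\lceil(N/\ln N)^{1/(2\beta+d)}\big\rceil,\qquad k=Nh^d,\qquad\delta=c_0h^\beta,$$
with $c_0\le1$ small, so that $k\delta^2\le\ln N$. Let $m\asymp\ln N$ be an integer, to be fixed in Step 4, and put

$$\omega=e(2m+2)/\delta,\qquad\varepsilon=c_0\omega^{-\alpha}\asymp\varepsilon_3,\qquad b=\frac{(\alpha-1)\beta}{3(2\beta+d)},\qquad K=\lceil2/b\rceil.$$

*Step 1: the two hypotheses.* Let $\Lambda$ be the logistic c.d.f. and $\lambda=\Lambda'=\Lambda(1-\Lambda)$. Define
$$r_\pm(\Lambda(y))=1\pm\varepsilon\,\lambda(y)^{q+1}\sin(\omega y).$$
These functions integrate to one, because $\lambda$ is even. As $d/du=\lambda^{-1}d/dy$, the $j$-th derivative of $r_\pm-1$ is bounded by $C\varepsilon\omega^j$ for $j\le q+1$. Hence $r_\pm\in\mathcal R$ for $c_0$ small. Also $\|r_+-r_-\|\ge c\varepsilon$.

*Step 2: the prior on $F_0$.* Let $w$ be the density of the sum of $m+2$ independent uniform variables on $[-\delta/(m+2),\delta/(m+2)]$. It is of class $C^m$, is supported in $[-\delta,\delta]$, and satisfies

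$$\int|w^{(j)}|\le\big((m+2)/\delta\big)^j,\qquad j\le m.\tag{18}$$

Under both hypotheses, take
$$F_0(x|z)=\Lambda(x-\theta(z)),\qquad\theta=\sum_{\mathcal C}\xi_{\mathcal C}\,\chi_{\mathcal C}.$$
The sum runs over all connected sets $\mathcal C$ of at most $K$ cubes, and the $\xi_{\mathcal C}$ are independent with density $w$.

The supports have bounded overlap, so $\|\theta\|_{C^\beta}\le Cc_0$. The derivatives of $t\mapsto\lambda(x-t)/\lambda(x)$ are bounded on $[-1,1]$, uniformly in $x$. Thus (H2) holds for $c_0$ small, with $\nu$ the logistic law.

By Le Cam's two-point argument, it remains to show that the two mixtures are at total variation distance $o(1)$. The covariates have the same law under both, and we condition on them. With probability tending to one, each cube contains at most $3k$ points. We assume this from now on.

*Step 3: only small clusters carry the signal.* Fix $\theta$. Let $P^0_Q$ be the law of the responses in a cube $Q$ when $r=1$. Under $r_\pm$, this law is $\mathcal L_Q^\pm P_Q^0$, where $\mathcal L_Q^\pm$ is the product of the $r_\pm(F_0(X_i|Z_i))$ over the comparison points in $Q$. With $s=N^{-b}$, write

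$$\mathcal L_Q^\pm P_Q^0=(1-s)P_Q^0+sM_Q^\pm,\qquad M_Q^\pm=\Big(1+\frac{\mathcal L_Q^\pm-1}s\Big)P_Q^0.\tag{19}$$

The signed measure $M_Q^\pm$ has mass one. Its negative part has mass at most $s^{-1}P_Q^0(\mathcal L_Q^\pm<1-s)$.

To bound this, let $t=(k\varepsilon^2)^{-1/2}$. Then $t\varepsilon\le1$, and $t\ge N^{2b}$ because $k\varepsilon^2\le\delta^{2\alpha-2}\ln N$. Every centred variable $Y$ with $|Y|\le\varepsilon$ satisfies $\mathbb E(1+Y)^{-t}\le1+Ct^2\varepsilon^2$. Markov's inequality gives
$$P_Q^0(\mathcal L_Q^\pm<1-s)\le(1-s)^te^{Ckt^2\varepsilon^2}\le C\exp(-N^b).$$
There are at most $N$ cubes. Consequently, every product over distinct cubes of measures $M_Q^\pm$ or $P_Q^0$ has norm at most $2$, uniformly in $\theta$.

Now declare each cube *active* with probability $s$, independently of the other cubes and of $\theta$. By (19), the law of the responses is the average, over $\theta$ and the active set $\mathcal A$, of

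$$\bigotimes_{Q\in\mathcal A}M_Q^\pm\ \otimes\bigotimes_{Q\notin\mathcal A}P_Q^0.\tag{20}$$

The probability that $\mathcal A$ has a connected component of more than $K$ cubes is at most $CNs^{K+1}=o(1)$. Such sets contribute $o(1)$ in norm. We may therefore fix a set $\mathcal A$ with no such component, and pass from $+$ to $-$ in (20) one component at a time.

*Step 4: changing the sign on one component.* Let $\mathcal C$ be a component of $\mathcal A$. Fix all prior coefficients except $\xi=\xi_{\mathcal C}$. This coefficient affects only $\mathcal C$ and the adjacent cubes, and the latter are inactive. The factor of (20) coming from all other cubes does not depend on $\xi$ and has norm at most $2$.

There are at most $Ck$ observations $(x_i,z_i)$ in $\mathcal C$ and the adjacent cubes. Use the coordinates $y_i=x_i-\sum_{\mathcal C'\ne\mathcal C}\xi_{\mathcal C'}\chi_{\mathcal C'}(z_i)$, and define

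$$\Gamma(\xi,\vartheta)=\prod_i\lambda\big(y_i-\xi\chi_{\mathcal C}(z_i)\big)\prod_{Q\in\mathcal C}\Bigg[1-\frac1s+\frac1s\prod_{i\in Q}{}'\Big(1+\varepsilon\lambda(y_i-\xi)^{q+1}\sin(\omega y_i-\vartheta)\Big)\Bigg].$$

The primed product runs over comparison points. Since $\chi_{\mathcal C}=1$ on $\mathcal C$, the remaining factor of (20) has density $\Gamma(\xi,\omega\xi)$ for the sign $+$, and $\Gamma(\xi,\omega\xi+\pi)$ for the sign $-$.

We claim that, for real $\vartheta$ and *complex* $\xi$ with $|\xi|\le2\delta$,

$$\int|\Gamma(\xi,\vartheta)|\,dy\le N^{C_1},\tag{21}$$

where $C_1$ does not depend on the choice of $m$.

For real $y$ and $\varsigma\in[-1,1]$, consider $f(\xi)=\lambda(y-\xi)\big(1+\varepsilon\varsigma\lambda(y-\xi)^{q+1}\big)$. On the strip $|\operatorname{Im}\xi|\le1$, it has an analytic logarithm, which is real on $\mathbb R$ and has a uniformly bounded second derivative. In the Taylor expansion of this logarithm in the imaginary direction, the first-order term is purely imaginary. Therefore
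$$|f(\xi)|\le f(\operatorname{Re}\xi)\,e^{C\delta^2},\qquad|\xi|\le2\delta.$$
For $\varsigma=0$, the integral of $f(\operatorname{Re}\xi)$ in $y$ is $1$. For $\varsigma=\sin(\omega y-\vartheta)$, two integrations by parts bound it by $1+C\omega^{-2}\le1+C\delta^2$. Expanding the product over $Q\in\mathcal C$ now bounds the integral in (21) by $(2/s)^K\exp(Ck\delta^2)$. This proves the claim.

Write $\Gamma(\xi,\vartheta)=\sum_l\Gamma_l(\xi)e^{il\vartheta}$, a finite Fourier sum. Each $\Gamma_l$ is analytic in $\xi$ and satisfies (21). Cauchy's formula gives
$$\|\Gamma_l^{(j)}(\xi)\|_1\le j!\,\delta^{-j}N^{C_1},\qquad\xi\in[-\delta,\delta].$$
The difference between the two signs, averaged over $\xi$, is
$$2\sum_{l\text{ odd}}\int w(\xi)\,\Gamma_l(\xi)\,e^{il\omega\xi}\,d\xi.$$
Integrate by parts $m$ times, and use Leibniz's rule together with (18). The norm of the difference is at most

$$2N^{C_1}\sum_{l\ne0}\Big(\frac{2m+2}{|l|\,\omega\delta}\Big)^m\le8N^{C_1}e^{-m}.$$

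Take $m=\lceil(C_1+2)\ln N\rceil$. Each change of sign then costs at most $16N^{-2}$, and there are at most $N$ components. The two mixtures are at distance $o(1)$. This proves the bound $c\varepsilon_3^2$, within the submodel stated in the theorem.

#### 4.5.3. The term $\varepsilon_1$

We now use new parameters. For small $\varepsilon>0$, let $\omega=\lceil\varepsilon^{-1/\alpha}\rceil$ and $H^{-1}=\lceil\varepsilon^{-1/\gamma}\rceil$. Divide $[1/4,3/4]$ into $\omega$ equal intervals $I_j$ with centres $x_j$, and $[0,1]^d$ into cubes $Q_l$ of side $H$.

Let $B_l$ be the rescaled copy, supported inside $Q_l$, of a fixed nonzero smooth bump with values in $[0,1]$. For $\gamma=\infty$, take the single function $B_1=1$. Fix a nonzero smooth function $\psi$ supported in $[-1/8,1/8]$, with $|\psi|\le1$. For signs $\tau=(\tau_{jl})$, put

$$R_\tau(u|z)=u+c_0\Big\{u^2-u+\frac\varepsilon\omega\sum_{j,l}\tau_{jl}B_l(z)\,\psi\big(\omega(u-x_j)\big)\Big\},\qquad r_\tau=\partial_uR_\tau .$$

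For $c_0$ small, $r_\tau\in\mathcal R$ and $r_\tau\ge3/4$. The $\omega H^{-d}$ perturbations have disjoint supports and squared norms of order $\varepsilon^2H^d/\omega\asymp\varepsilon^{2+\kappa}$. By Assouad's lemma (Tsybakov, 2009, Section 2.7), the risk is at least $c\varepsilon^2$ as soon as the laws indexed by neighbouring $\tau$ are at $\|\cdot\|_1$-distance at most $1$. These laws may be mixtures over $F_0$.

With $F_0(\cdot|z)$ uniform on $[0,1]$, the squared Hellinger distance between neighbours is at most $CN^a\varepsilon^{2+\kappa}$. The choice $\varepsilon=c\varepsilon_1$ proves the bound.

#### 4.5.4. The term $\varepsilon_2$

If $d/(2\beta)\le2+\kappa$, then $\varepsilon_2\le N^{-1/(2+\kappa)}\le\varepsilon_1$. If $d/(2\beta)>2+\kappa$ and $\alpha\le2$, then $\varepsilon_2\le N^{-2\beta/d}=o(\varepsilon_3)$. It remains to treat the case
$$d/(2\beta)>2+\kappa,\qquad\alpha>2.$$

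Keep the family $r_\tau$, with $\varepsilon=c_3\varepsilon_2$ and $c_3$ small. Set $\delta=\sqrt\varepsilon$ and $h^{-1}=\lfloor(c_0/\delta)^{1/\beta}\rfloor$. Then $\delta\omega\to0$, $h\le H$ and $Nh^d\le N^{-c}$.

*Step 1: exact matching of single observations.* On the cubes $Q$ of side $h$, define
$$\zeta(z)=\cos\Big(\sum_Q\vartheta_Q\,\chi_{\{Q\}}(z)\Big),$$
with independent $\vartheta_Q$ uniform on $[0,2\pi]$. At each $z$, one of the functions $\chi_{\{Q\}}$ equals $1$, so the phase is uniform modulo $2\pi$. Hence the law of $\zeta(z)$ does not depend on $z$. It has mean $0$ and variance $1/2$.

For $y\in\mathbb R$ and $|t|\le1$, let $W(y,t)\in[-2,2]$ solve

$$W=-\frac{W^2}{2\omega}-t\,\mathbb E\,\psi\big(y+\delta\omega\,\zeta\,(1+W/\omega)\big).\tag{22}$$

The right-hand side maps $[-2,2]$ into itself, with derivative $O(1/\omega)$. So the solution is unique and smooth, and each of its derivatives in $(y,t)$ is bounded uniformly in $N$. By uniqueness, $W=0$ if $t=0$ or $|y|\ge3/16$.

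Let $G_0$ be smooth with values in $[0,1]$, equal to $1$ on $[1/8,7/8]$ and to $0$ at $0$ and $1$. For $x\in[0,1]$, put

$$F_0(x|z)=x+\delta\zeta(z)G_\tau(x,z),\qquad G_\tau=G_0(x)+\frac1\omega\sum_{j,l}W\big(\omega(x-x_j),\tau_{jl}B_l(z)\big).$$

The density $f_0=1+\delta\zeta\,\partial_xG_\tau$ satisfies $\|f_0(x|\cdot)-1\|_{C^\beta}\le C\delta h^{-\beta}\le Cc_0$. Thus (H2) holds for $c_0$ small.

The comparison c.d.f. is $F=R_\tau(F_0|z)$. On $I_j\times Q_l$, we have $G_\tau^2/2=1/2+\omega^{-1}\big(W+W^2/(2\omega)\big)$. Equation (22) therefore gives, for all $(x,z)$,

$$\mathbb E_\zeta F_0(x|z)=x,\qquad\mathbb E_\zeta F(x|z)=x+c_0\big\{x^2-x+\varepsilon\,G_0(x)^2/2\big\}.\tag{23}$$

Neither expression depends on $\tau$. Both conditional densities are at least $1/2$, and differ from their means by at most $C\delta$. Changing $\tau_{jl}$ changes them only on $I_j\times Q_l$.

*Step 2: distance between neighbours.* Condition on the covariates of both samples, and link two points if their sup-distance is at most $4h$. Different connected components involve disjoint sets of variables $\vartheta_Q$, so their responses are independent. For a large constant $K'$, the probability that some component has more than $K'$ points is at most $CN(Nh^d)^{K'}=o(1)$.

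Change one sign $\tau_{jl}$. Components that do not meet $Q_l$ keep the same law, and so do isolated points, by (23). For any other component with at most $K'$ points, write the joint density of its responses as
$$\mathbb E_\zeta\prod_i(\bar f_i+e_i),$$
where $\bar f_i$ is deterministic and does not depend on $\tau$, $\mathbb E_\zeta e_i=0$ and $|e_i|\le C\delta$.

The terms of order zero and one in the $e_i$ do not depend on $\tau$. So the joint density changes by at most $C\delta^2=C\varepsilon$. It changes only where some response lies in $I_j$, which is a set of measure at most $C/\omega$. The squared Hellinger distance for the component is therefore at most $C\varepsilon^2/\omega$.

Each such component contains a linked pair with one point in $Q_l$. The expected number of these pairs is at most $CN^2h^dH^d$. Squared Hellinger distances are subadditive over independent components, so the $\|\cdot\|_1$-distance between the two mixtures is at most

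$$o(1)+C\big(N^2h^dH^d\varepsilon^2/\omega\big)^{1/2}\le o(1)+C\big(N^2\varepsilon^{2+\kappa+d/(2\beta)}\big)^{1/2}.$$

This is less than $1$ for $c_3$ small. Assouad's lemma gives the bound $c\varepsilon_2^2$, and the proof of Theorem 4 is complete. □
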